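# Weighted Data Selection for Least Squares at Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In weighted data selection, one picks $n$ examples from a dataset, gives them nonnegative weights, and trains least squares on them. Hanneke, Moran, Shlimovich and Yehudayoff asked for the worst-case ratio $F(d,m,n)$ between the resulting loss and the optimal loss, with $d$ features and $m$ responses. We determine the excess ratio up to a universal constant throughout the nontrivial range $d\le n<(m+1)d$:
$$F(d,m,n)-1=\Theta\!\left(\frac{(m+1)d-n}{m\,(n-d+1)}\right).$$
The constant tends to $1$ away from both ends of this range, and we find the exact value for the last $\lfloor d/2\rfloor$ budgets. We also prove $F\le (n+1)/(n-d+1)$ for every $m$. Thus $\lceil d/\varepsilon\rceil+d-1$ examples give a $(1+\varepsilon)$-approximation, while $d/\varepsilon$ are necessary when $m$ is unrestricted. The same number suffices for a random selection that never sees the labels and gives an unbiased estimator.

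**Keywords:** Data Selection · Coresets · Vector-Valued Regression · Carathéodory's Theorem

## 1 Introduction

Training on a few well-chosen examples can be almost as good as training on a whole dataset. For least squares, enough weighted examples recover the optimal predictor exactly. It is natural to ask how much accuracy is lost with a smaller budget.

Let $D=\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^d\times\mathbb R^m$. The loss of a predictor $\Theta\in\mathbb R^{d\times m}$ is
$$\mathrm{Loss}(\Theta)=\sum_i\|y_i-\Theta^Tx_i\|^2,$$
and $L^*$ is its minimum. Given weights $w\ge0$, the learner returns the minimum-norm minimizer $\Theta_w$ of $\sum_iw_i\|y_i-\Theta^Tx_i\|^2$. Define, with $0/0=1$,
$$F(d,m,n)=\sup_D\ \inf_{|\mathrm{supp}(w)|\le n}\frac{\mathrm{Loss}(\Theta_w)}{L^*}.$$
Determining $F$, for both scalar and vector responses, was posed as an open problem at COLT 2025 [2]. It is infinite for $n<d$ and equals $1$ for $n\ge(m+1)d$ [1, 4]. For the budgets in between, write
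$$k=n-d,\qquad j=(m+1)d-n,\qquad B=\frac{j}{m(k+1)}.$$

This paper makes the following contributions.

- We give a procedure that alternates between reweighting and deleting examples (Algorithm 1), and prove a guarantee for it with the best possible constant (Theorem 3). It implies $F\le(n+1)/(n-d+1)$ for every $m$ (Corollary 4).
- We prove $B/6\le F-1\le35B$ for all $d\le n<(m+1)d$. Moreover, $F-1=(1+o(1))B$ whenever $k/d$ and $j/d$ tend to infinity (Theorem 10).
- We prove the exact formula $F=1+j/(dm^2)$ for $j\le d/2$ (Theorems 8 and 10).
- We show that the bound $(n+1)/(n-d+1)$ holds in expectation for an unbiased estimator whose examples and weights are chosen without labels (Theorem 11).

The results concern the number of examples, and we make no claim about running time. We do not determine the exact value of $F$ for every triple.

## 2 Preliminary

### 2.1 Notations

Norms are Euclidean for vectors and Frobenius for matrices, unless marked otherwise. The matrices $X$ and $Y$ have rows $x_i^T$ and $y_i^T$. A weight vector $w\ge0$ is *admissible* if $A_w=\sum_iw_ix_ix_i^T$ is invertible. Its *size* is $|\mathrm{supp}(w)|$. For admissible $w$, put
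$$\tau_w=\operatorname{tr}(A_w^{-1}),\qquad L_w=\sum_iw_i\|y_i-\Theta_w^Tx_i\|^2 .$$

The value of $F$ is unchanged if we allow only datasets of feature rank $d$ and only admissible weights (Appendix A.1). For such a dataset, let $\mathcal E_n(D)$ be the infimum of $\mathrm{Loss}(\Theta_w)-L^*$ over admissible $w$ of size at most $n$.

Let $\Theta^*$ be the optimal predictor and $r_i=y_i-\Theta^{*T}x_i$. An invertible change of features preserves $\mathcal E_n$ and $L^*$. We may therefore *whiten* the data so that $X^TX=I$, and then
$$\mathrm{Loss}(\Theta)-L^*=\|\Theta-\Theta^*\|^2 .$$

### 2.2 Related Work

Earlier work gives three kinds of guarantee.

- *Exact summaries* lift each example so that the quantity to be preserved is linear in the weights, and then apply Carathéodory's theorem [6, 7]. Lifting to gradients preserves the minimizer. Exact recovery needs $2d$ examples for scalar responses [1] and $(m+1)d$ in general [4].
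- *Exact ratios* are known in special cases. Zhang [4] treats vector responses, including the budgets $d$ and $(m+1)d-1$. For $m=1$, Zhang [3] determines the budget $2d-1$ and some small cases, and Liu and Wang [5] determine the range $n\ge3d/2$ and a five-dimensional case. Our Theorem 8 uses a circuit induction of the kind found in this line of work, and its cases $m=1$ and $j\le1$ are known. Our lower bounds use simplex constructions of the type in [1, 3, 4].
- *Approximate summaries* trade size for accuracy. For scalar responses, $O(d/\varepsilon^2)$ examples can be found deterministically [8]. Chen and Price [9] obtain $O(d/\varepsilon)$ without seeing the labels. Their bound has an unspecified constant and does not capture the decay to zero at $n=(m+1)d$. Chkifa and Dolbeault [10] cover all $n\ge d$, with a ratio of order $(d/k)^2$ for $1\le k\ll d$. Among unbiased methods, volume sampling gives ratio $d+1$ with $d$ examples [11], and leveraged volume sampling gives $1+\varepsilon$ with $O(d\log d+d/\varepsilon)$ examples [12].

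Deleting examples while controlling $\operatorname{tr}(A_w^{-1})$ is a standard technique [13]. The averaging probabilities in our proof are those of reverse iterative volume sampling [11]. The new step is to optimize all the weights before each deletion. The ratio $(n+1)/(n-d+1)$ also occurs in column subset selection [14], where any linear reconstruction is allowed.

## 3 Weighted Data Selection

Given vectors $a_1,\dots,a_N$, call a nonzero $w\ge0$ *balanced* if $\sum_iw_ia_i=0$. A *circuit* is an inclusion-minimal support of a balanced weight vector. We use these standard forms of Carathéodory's theorem.

**Theorem 1.** *Every balanced weight vector is a sum of balanced vectors supported on circuits. The vectors of a circuit $C$ span a space of dimension $|C|-1$, and their nonnegative combinations fill that space. A feasible linear program with nonnegative variables, nonnegative costs and $p$ equality constraints has a minimizer with at most $p$ nonzero entries.*

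### 3.1 A Framework for Removing Examples

When one weight changes, $\Theta_w$, $\tau_w$ and $L_w$ are all affine in a common parameter. For admissible $w$, define
$$h_i=w_ix_i^TA_w^{-1}x_i,\qquad g_i=w_i\|A_w^{-1}x_i\|^2,\qquad \rho_i=w_i\|y_i-\Theta_w^Tx_i\|^2 .$$
Then $0\le h_i\le1$, $\sum_ih_i=d$, $\sum_ig_i=\tau_w$ and $\sum_i\rho_i=L_w$.

**Lemma 2.** *Obtain $w'$ by multiplying $w_i$ by $1-t$, where $t\le1$ and $th_i<1$. Put $\mu=t/(1-th_i)$. Then $w'$ is admissible, and*
$$\Theta_{w'}=\Theta_w-\mu J_i,\qquad \tau_{w'}=\tau_w+\mu g_i,\qquad L_{w'}=L_w-\mu\rho_i,$$
*where $J_i$ does not depend on $t$ and $\|J_i\|^2=g_i\rho_i$.*

*Proof.* Let $x=\sqrt{w_i}\,x_i$ and $r=\sqrt{w_i}\,(y_i-\Theta_w^Tx_i)$. The Sherman–Morrison formula gives
$$A_{w'}^{-1}=A_w^{-1}+\mu A_w^{-1}xx^TA_w^{-1},$$
which proves the formula for $\tau_{w'}$. By the normal equations, the $w'$-weighted loss at $\Theta_w+\Xi$ is
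$$L_w-t\|r\|^2+2t\langle\Xi,xr^T\rangle+\operatorname{tr}(\Xi^TA_{w'}\Xi).$$
It is minimized at $\Xi=-tA_{w'}^{-1}xr^T=-\mu A_w^{-1}xr^T$. The minimum is $L_w-(t+t\mu h_i)\rho_i=L_w-\mu\rho_i$. Take $J_i=A_w^{-1}xr^T$. ∎

Fix a budget $n=d+k$ and a target matrix $\Theta_0$. For integers $s\ge k$, define
$$c_s=\frac{s-k}{s(k+1)},\qquad \Phi_s(w)=\|\Theta_w-\Theta_0\|^2+c_s\tau_wL_w,$$
with $c_0=1$ when $k=0$. The numbers $c_s$ are nondecreasing, lie in $[0,1]$, and are positive for $s>k$.

**Algorithm 1: Reweight and Delete**

*Data:* admissible weights $w$ of size at most $q$, and a tolerance $\eta\in(0,1)$.

For $s=q-d,\ q-d-1,\ \dots,\ k+1$:

1. Among admissible weights supported inside $\mathrm{supp}(w)$, move to one whose $\Phi_s$ is within $\eta^2$ of the infimum and no larger than the current value.
2. If the size is $d+s$, set to zero the one weight, among those with $h_i<1$, whose deletion gives the smallest $\Phi_{s-1}$.

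**Algorithm Description:** The first term of $\Phi_s$ is the current error. The second is an allowance for the deletions still to come. Step 1 makes every first-order change of the potential negligible. The deletion in Step 2 then has only a second-order cost, which is paid for by lowering $c_s$ to $c_{s-1}$.

**Theorem 3.** *Let $d\le n<q$, let $u$ be admissible of size at most $q$, and let $\Theta_0$ be arbitrary. Then*
$$\inf_w\|\Theta_w-\Theta_0\|^2\le\|\Theta_u-\Theta_0\|^2+\frac{q-n}{(q-d)(n-d+1)}\,\tau_uL_u,$$
*where $w$ ranges over admissible weights of size at most $n$.*

*Proof.* Run Algorithm 1 from $u$. The right side is the initial potential $\Phi_{q-d}(u)$, and the final potential bounds the final error. It suffices to show that each round increases the potential by at most $O(\sqrt\eta)$. Here and below, the implied constant depends only on $q$ and an upper bound on the current potential. There are finitely many rounds, so we may then let $\eta\to0$.

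Let $w$ be the weights after Step 1. Write $\tau=\tau_w$, $L=L_w$, $c=c_s$ and $c'=c_{s-1}$. If the size is below $d+s$, the claim follows from $c'\le c$. Otherwise,
$$\sum_{i\in\mathrm{supp}(w)}(1-h_i)=s .\tag{1}$$
If $L=0$, deleting any example with $h_i<1$ changes neither $\Theta_w$ nor $L$. So assume $L>0$.

*The linear terms are small.* By Lemma 2, changing weight $i$ gives exactly
$$\Phi_s(w')=\Phi_s(w)+\beta_i\mu+(1-c)g_i\rho_i\mu^2\tag{2}$$
for some $\beta_i$. Both values $\mu=\pm\eta$ are feasible without changing the support. Also $g_i\rho_i\le\tau L\le\Phi_s(w)/c$. The near-minimality in Step 1 therefore gives
$$|\beta_i|\le\eta(1+\tau L)=O(\eta).$$

*The cost of a deletion.* For $i$ in the support with $h_i<1$, let $w^{-i}$ be $w$ with weight $i$ deleted. Put
$$\mu_i=\frac1{1-h_i},\qquad a_i=\frac{\mu_ig_i}{\tau},\qquad b_i=\frac{\mu_i\rho_i}{L}.$$
Lemma 2 and (2) give
$$\Phi_{s-1}(w^{-i})-\Phi_s(w)=\beta_i\mu_i+\tau L\big[(1-c)a_ib_i-(c-c')(1+a_i)(1-b_i)\big].\tag{3}$$

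If $k=0$, then $c=c'=1$ and the bracket vanishes. By (1), some $i$ has $\mu_i\le q$, which finishes this case.

Now let $k\ge1$, so that $s\ge2$. We have
$$c-c'=\frac{k}{(k+1)s(s-1)},\qquad 1-c=\frac{k(s+1)}{(k+1)s}=(s^2-1)(c-c').$$
The bracket in (3) thus equals
$$(c-c')(s^2a_ib_i-a_i+b_i-1)=(c-c')(1-s^{-2})(\alpha_i\omega_i-1),$$
where
$$\alpha_i=\frac{s^2a_i+1}{s+1}>0,\qquad \omega_i=\frac{s^2b_i-1}{s-1}\ge-1 .$$

*A good deletion exists.* Draw $i$ from the support with probability $(1-h_i)/s$. Then $\mathbb E a_i\le1/s$, $\mathbb E b_i\le1/s$ and $\mathbb E\mu_i\le q$. Hence $\mathbb E\alpha_i\le1$ and $\mathbb E\omega_i\le1$, and some $i$ satisfies
$$\alpha_i+\omega_i+\sqrt\eta\,\mu_i\le2+q\sqrt\eta .$$
For this $i$ we have $\sqrt\eta\,\mu_i\le3+q$, so $|\beta_i\mu_i|=O(\sqrt\eta)$. We also have $\alpha_i\omega_i\le(1+q\sqrt\eta/2)^2$. This is immediate if $\omega_i\le0$, and follows from the AM–GM inequality otherwise. So (3) is at most $O(\sqrt\eta)$. ∎

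The constant in Theorem 3 is optimal for every $d$, $n$ and $q$; see Appendix A.2.

### 3.2 Vector-Valued Regression

#### 3.2.1 Warm up: Any Number of Responses

**Corollary 4.** *For a dataset with $N>n\ge d$ examples,*
$$\mathcal E_n(D)\le\frac{N-n}{N-d}\cdot\frac{d}{n-d+1}\,L^*.$$
*In particular, $F(d,m,n)\le(n+1)/(n-d+1)$.*

*Proof.* Whiten the data. Apply Theorem 3 with $u=\mathbf 1$, $q=N$ and $\Theta_0=\Theta^*$, noting that $\tau_u=d$ and $L_u=L^*$. Datasets with $N\le n$ have no excess loss. ∎

#### 3.2.2 A Fixed Number of Responses

The bound in Corollary 4 equals $BL^*$ when $N=(m+1)d$. This suggests first shrinking the data to about that size without moving the minimizer. An arbitrary Carathéodory reduction could make $\tau_w$ very large. We therefore choose elimination directions of low curvature, in the spirit of discrepancy-based sparsification [15].

**Lemma 5.** *Let $w$ be admissible with $\Theta_w=\Theta^*$, and suppose $x_i\ne0$ on its support. If its size is $md+f+2$ with $f\ge3d$, then there is an admissible $w'$ with strictly smaller support such that*
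$$\Theta_{w'}=\Theta^*,\qquad L_{w'}=L_w,\qquad \tau_{w'}\le(1+4d/f^2)\,\tau_w .$$

*Proof.* All indices range over the support of $w$. Put $u_i=\sqrt{w_i}A_w^{-1/2}x_i$, so that $\sum_iu_iu_i^T=I$ and $\|u_i\|^2=h_i>0$. Define
$$M=A_w^{-1}/\tau_w,\qquad K=M+I/d,\qquad \Delta(v)=\sum_iv_iu_iu_i^T .$$
We will take $w_i'=w_i(1+v_i)$, where $v$ satisfies the $md+2$ linear equations
$$\sum_iv_iw_ix_ir_i^T=0,\qquad \sum_iv_iw_i\|r_i\|^2=0,\qquad \operatorname{tr}(M\Delta(v))=0.\tag{4}$$
Fix an $f$-dimensional space $E$ of solutions.

Consider the positive semidefinite form $Q(v)=\operatorname{tr}(K\Delta(v)^2)$. Its trace with respect to the inner product $\sum_ih_iv_iv_i'$ is
$$\sum_iQ(e_i)/h_i=\sum_iu_i^TKu_i=\operatorname{tr}K=2 .$$
Choose a basis $v^1,\dots,v^f$ of $E$ that is orthonormal for this inner product and diagonalizes $Q$ on $E$. The values $\lambda_l=Q(v^l)$ sum to at most $2$.

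We claim that some nonzero $v\in E$ satisfies
$$Q(v)\le\frac{2d}{f^2}\|v\|_\infty^2.\tag{5}$$
This is clear if some $\lambda_l=0$. Otherwise, put $\sigma_i=\sum_l(v_i^l)^2/\lambda_l$. By the Cauchy–Schwarz inequality,
$$\sum_ih_i\sigma_i=\sum_l1/\lambda_l\ge f^2/2 .$$
Hence $\sigma_i\ge f^2/(2d)$ for some $i$. The vector $v=\sum_l(v_i^l/\lambda_l)v^l$ has $v_i=Q(v)=\sigma_i$, which proves (5).

Rescale $v$ so that $\|v\|_\infty=1$ and some coordinate equals $-1$. Then $w'\ge0$ has smaller support. Writing $\Delta=\Delta(v)$, we have
$$\|\Delta\|_{\rm op}^2\le d\,Q(v)\le2d^2/f^2<1/4 .$$
So $A_{w'}=A_w^{1/2}(I+\Delta)A_w^{1/2}$ is invertible. The first two conditions in (4) give $\Theta_{w'}=\Theta^*$ and $L_{w'}=L_w$. Finally, $(I+\Delta)^{-1}\preceq I-\Delta+2\Delta^2$, so the third condition gives
$$\tau_{w'}/\tau_w=\operatorname{tr}\big(M(I+\Delta)^{-1}\big)\le1+2Q(v)\le1+4d/f^2 .\qquad∎$$

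**Algorithm 2: Selection for $m$ Responses**

*Data:* a whitened dataset, a budget $n$, and an integer $f_0\ge3d$.

1. Give weight $1$ to each example with $x_i\ne0$, and weight $0$ to the rest.
2. While the size exceeds $q=md+f_0+2$, apply Lemma 5.
3. Run Algorithm 1 with target $\Theta^*$.

**Algorithm Description:** Step 2 incurs no prediction error and keeps $\tau_w$ under control. All the error arises in Step 3, which deletes at most $q-n$ examples.

**Theorem 6.** *For $d\le n<(m+1)d$ and every integer $f_0\ge3d$,*
$$F(d,m,n)-1\le e^{4d/f_0}\Big(1+\frac{f_0+2-d}{j}\Big)B .$$

*Proof.* The applications of Lemma 5 use distinct integers $f>f_0$, and $\sum_{f>f_0}f^{-2}\le1/f_0$. After Step 2 we therefore have $\Theta_w=\Theta^*$ and $\tau_wL_w\le e^{4d/f_0}dL^*$. Now apply Theorem 3, using $q-d\ge md$ and $q-n=j+f_0+2-d$. ∎

#### 3.2.3 Budgets Near Exact Recovery

When $j$ is small, the extra $f_0$ examples in Theorem 6 are too costly. We instead reduce the dimension by giving some examples overwhelming weight.

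**Lemma 7.** *Let $u\ge0$ have size $p\le n$, let its features span $V$, and let $\Theta_0$ minimize its weighted loss. Let $P$ be the orthogonal projection onto $V^\perp$, and let $D'=\{(Px_i,\ y_i-\Theta_0^Tx_i)\}$, with feature space $V^\perp$. Any loss achieved on $D'$ by admissible weights of size at most $n-p$ is a limit of losses achieved on $D$ by admissible weights of size at most $n$.*

*Proof.* Let $w'$ be admissible for $D'$. Then $u+\eta w'$ is admissible for $D$ for all $\eta>0$. Its predictor is $\Theta_0+\Xi_\eta$, where $\Xi_\eta$ minimizes
$$\eta^{-1}\|A_u^{1/2}\Xi\|^2+\sum_iw_i'\|y_i-\Theta_0^Tx_i-\Xi^Tx_i\|^2 .$$
Comparison with $\Xi=0$ shows that, as $\eta\to0$, the matrices $\Xi_\eta$ stay bounded and $A_u^{1/2}\Xi_\eta\to0$. Every limit point has its columns in $V^\perp$ and minimizes the second term among such matrices. It is therefore the predictor of $w'$ on $D'$, and the losses converge. ∎

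**Theorem 8.** *If $0\le j\le d/2$, then $\mathcal E_{(m+1)d-j}(D)\le jL^*/(dm^2)$.*

*Proof.* We use induction on $d$; in dimension zero there is no excess loss. Subtract $\Theta^*$, so that the labels are the residuals $r_i$. Discard examples with $x_i=0$, which preserves the excess and can only lower $L^*$.

Apply Theorem 1 to the matrices $a_i=x_ir_i^T$. The all-ones vector is balanced, so every example lies in a circuit. If the features of a circuit $C$ have rank $t$, then $|C|\le mt+1$. Define its *saving* by
$$\sigma=(m+1)t-|C|\ge t-1\ge0 .$$
Apply Lemma 7 to balanced weights on $C$, with $\Theta_0=0$. The dataset $D'$ has dimension $d-t$ and the same optimal loss, so
$$\mathcal E_{(m+1)d-j}(D)\le\mathcal E_{(m+1)(d-t)-(j-\sigma)}(D')\tag{6}$$
whenever the budget on the right is at least $d-t$.

If some circuit has $\sigma\ge j$, the right side is zero by induction. This includes the case $j=0$.

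If some circuit has $1\le\sigma<j$, then $t\le2\sigma$, and
$$\frac{j-\sigma}{d-t}\le\frac{j-\sigma}{d-2\sigma}\le\frac jd\le\frac12 .$$
Induction and (6) again finish the proof.

In the remaining case, every circuit has saving zero. Each circuit then has $m+1$ examples whose features lie on one line through the origin. Theorem 1 has two consequences:

- For every line $\ell$ that contains a feature, the nonnegative combinations of its matrices $a_i$ fill $\ell\otimes\mathbb R^m$.
- Every balanced weight vector has $\sum w_ia_i=0$ on each line separately.

These lines are linearly independent. Otherwise, take $\xi_\ell\in\ell$, not all zero, with $\sum_\ell\xi_\ell=0$. Writing each $\xi_\ell e_1^T$ as a nonnegative combination on its line produces a balanced vector that violates the second consequence.

The problem thus splits into $d$ one-dimensional problems, with optimal losses $L_1,\dots,L_d$ summing to $L^*$. Whiten problem $l$, and minimize $\sum_iw_i\|r_i\|^2$ subject to
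$$w\ge0,\qquad \sum_iw_ix_i^2=1,\qquad \sum_iw_ix_ir_i=0 .$$
By Theorem 1, some solution has size at most $m+1$. It recovers the optimal predictor and has $\tau_wL_w\le L_l$. Theorem 3, with dimension $1$, $q=m+1$ and $n=m$, shows that a budget of $m$ costs at most $L_l/m^2$.

Use $m$ examples on the $j$ lines of smallest loss, and $m+1$ on the others. The total excess is at most $jL^*/(dm^2)$. ∎

#### 3.2.4 All Budgets

The following lower bounds are proved in Appendix A.2.

**Lemma 9.** *For $d\le n<(m+1)d$,*
$$F-1\ge\max\Big\{\frac{j}{mn},\ \frac{j}{dm^2}\Big\}.$$
*In addition, $F-1\ge d$ if $k=0$, and $F-1\ge\frac12\lfloor d/(2k)\rfloor$ if $1\le k\le d/2$.*

**Theorem 10.** *For all $d,m\ge1$ and $d\le n<(m+1)d$:*

1. $B/6\le F-1\le35B$.
2. $\dfrac{k+1}{k+d}\,B\le F-1\le\big(1+O(\sqrt{d/j})\big)B$, *with a universal implied constant.*
3. *If $j\le d/2$, then $F=1+j/(dm^2)$.*

*Proof.* Part 3 follows from Theorem 8 and Lemma 9.

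For the upper bound in part 1, first suppose $j\le d/2$. Since $k+1\le md$, part 3 gives $F-1\le B$. If $j>d/2$, take $f_0=3d$ in Theorem 6. The factor multiplying $B$ is at most $e^{4/3}(1+4d/j)\le9e^{4/3}<35$.

The lower bound in part 2 equals $j/(mn)$, so it follows from Lemma 9. For the upper bound, take $f_0=\lceil\sqrt{jd}\rceil$ in Theorem 6 when $j\ge9d$, and use the bound $35B$ otherwise.

It remains to prove the lower bound in part 1. If $k\ge d/4$, part 2 gives $B/5$. If $k=0$, Lemma 9 gives $d=B$. If $1\le k<d/4$, then $\lfloor d/(2k)\rfloor\ge d/(3k)$ and $B\le d/k$, so Lemma 9 gives $B/6$. ∎

Letting $m\to\infty$ in Lemma 9 and using Corollary 4, we obtain for every $n\ge d$
$$\frac dn\le\sup_mF(d,m,n)-1\le\frac{d}{n-d+1}.\tag{7}$$
For $0<\varepsilon<1$, the least budget that guarantees ratio $1+\varepsilon$ for all $m$ therefore lies between $\lceil d/\varepsilon\rceil$ and $\lceil d/\varepsilon\rceil+d-1$.

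### 3.3 Selection Without Labels

Theorem 3 allows any number of responses and any target. By convex duality, the first freedom removes the dependence on the labels and the second removes the bias.

**Theorem 11.** *Let $X$ have rank $d$ and let $n>d$. There is a finitely supported distribution on admissible weights of size at most $n$, depending only on $X$ and $n$, such that for every choice of labels,*
$$\mathbb E\,\Theta_w=\Theta^*,\qquad \mathbb E\,\mathrm{Loss}(\Theta_w)\le\frac{n+1}{n-d+1}\,L^*.$$

*Proof.* If $N\le n$, use all the examples. Otherwise, whiten $X$ and put
$$G_w=A_w^{-1}X^T\mathrm{diag}(w)-X^T,\qquad \Pi=I-XX^T,\qquad \varepsilon_0=\frac{d(N-n)}{(N-d)(n-d+1)} .$$
Then $\Theta_w-\Theta^*=G_wY$, $G_w=G_w\Pi$ and $L^*=\|\Pi Y\|^2$. Below, $w$ ranges over admissible weights of size at most $n$.

Theorem 3 with $u=\mathbf 1$ and $\Theta_0=\Theta^*-Z$ gives, for all $Y$ and $Z$,
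$$\inf_w\big(\|G_wY\|^2+2\langle Z,G_wY\rangle\big)\le\varepsilon_0\|\Pi Y\|^2 .$$
Given $P\succeq0$ and $H\in\mathbb R^{d\times N}$, take $Y=[P^{1/2},\ \eta I]$ and $Z=[0,\ H/(2\eta)]$. Dropping the nonnegative term $\eta^2\|G_w\|^2$ and letting $\eta\to0$ gives
$$\inf_w\big(\langle P,G_w^TG_w\rangle+\langle H,G_w\rangle\big)\le\varepsilon_0\langle P,\Pi\rangle.\tag{8}$$

It follows that $(\varepsilon_0\Pi,0)$ lies in the closure of the convex set
$$\mathrm{conv}\{(G_w^TG_w,\ G_w)\}+\{(S,0):S\succeq0\}.$$
Indeed, a strictly separating functional $(P,H)$ would have $P\succeq0$ and would contradict (8). Using $G_w=G_w\Pi$, we get for every $\eta>0$ a finitely supported distribution with
$$\mathbb E\,G_w^TG_w\preceq(\varepsilon_0+\eta)\Pi,\qquad \|\mathbb E\,G_w\|\le\eta .$$

We now remove the remaining bias. For a set $S$ of $d$ independent rows, let $G_S$ be the matrix $G_w$ for weights with support $S$. It does not depend on the values of those weights. The determinantal formula for weighted least squares [16] states that
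$$G_w=\sum_S\frac{\det(X_S)^2\prod_{i\in S}w_i}{\det A_w}\,G_S,$$
with coefficients summing to one. So the polytope $\mathcal P=\mathrm{conv}\{G_S\}$ contains every $G_w$. Taking $w=\mathbf 1$ shows that $0$ is in its relative interior.

Consequently there is $\kappa>0$, depending only on $X$, such that $-(\kappa/\eta)\,\mathbb E\,G_w\in\mathcal P$. Choose a distribution on the sets $S$ with this mean, and mix it in with probability $\eta/(\eta+\kappa)$. The mixture has mean exactly zero and second moment at most $(\varepsilon_0+O(\eta))\Pi$. Since $n>d$, we have $\varepsilon_0<d/(n-d+1)$, so a small enough $\eta$ proves the theorem. ∎

Thus $\lceil d/\varepsilon\rceil+d-1$ labels suffice for an unbiased $(1+\varepsilon)$-approximation in expectation. This removes the $d\log d$ term from the label bound of [12], although that work also provides an efficient sampler.

The leading constant is optimal for weighted least squares. A guarantee for all scalar labels can be summed over the columns of $Y$, so (7) forces $n\ge d/\varepsilon$.

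## 4 Conclusion

The excess loss of weighted data selection is within a universal constant of $((m+1)d-n)/(m(n-d+1))$ at every nontrivial budget. This expression is asymptotically exact away from the ends of the range, and the exact value is now known for the last $\lfloor d/2\rfloor$ budgets. Exact values at most other budgets, including scalar regression with $n<3d/2$, remain open. So does an efficient sampler for Theorem 11.

## A Missing Proofs

### A.1 Reduction to Admissible Weights

We show that bounds for admissible weights on full-rank datasets transfer to $F$ in both directions.

*Upper bounds.* Suppose the features span a proper subspace $U$. Add examples with label zero whose features form a basis of $U^\perp$. This preserves $L^*$. Every admissible selection contains all the added examples, and its predictor has columns in $U$. After the added examples are deleted, the minimum-norm learner returns the same predictor, with the same loss.

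*Lower bounds.* Start from a full-rank dataset. Choose a matrix $Z$ whose first column lies in none of the finitely many proper subspaces spanned by subsets of the features. Replace $y_i$ by $y_i+RZ^Tx_i$. This changes neither $L^*$ nor the loss of any admissible selection.

For an inadmissible selection, the minimum-norm predictor has its columns in one of those proper subspaces. Its distance from $\Theta^*+RZ$ tends to infinity with $R$, uniformly over the weights. For large $R$, such selections cannot improve the infimum.

### A.2 Proof of Lemma 9

*Independent lines.* Let $z_0,\dots,z_m$ be unit vectors forming a centered regular simplex in $\mathbb R^m$. Take the examples $(e_l,z_a)$ for $1\le l\le d$ and $0\le a\le m$. Then $\Theta^*=0$, and the excess ratio of $\Theta$ is $\|\Theta\|^2/d$.

For a probability vector $p$ with at most $t$ nonzero entries,
$$\Big\|\sum_ap_az_a\Big\|^2=\frac{(m+1)\|p\|^2-1}{m}\ge\varphi(t),\qquad \varphi(t)=\frac{m+1-t}{mt}.\tag{9}$$
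An admissible selection takes $n_l\in\{1,\dots,m+1\}$ examples on line $l$, with $\sum_ln_l\le n$. Row $l$ of its predictor is a convex combination of their labels. Its excess ratio is therefore at least $d^{-1}\sum_l\varphi(n_l)$.

Since $\varphi$ is convex and decreasing, this is at least $\varphi(n/d)=j/(mn)$. Since $\varphi(t)\ge(m+1-t)/m^2$ for integers $1\le t\le m+1$, it is also at least $j/(dm^2)$.

*Independent simplices.* We use scalar labels, padded with zeros if $m>1$. A *block* consists of the $t+1$ vertices of a centered regular simplex in $\mathbb R^t$, each with label $1$. Its optimal loss is $t+1$. If only $t$ vertices are selected, they are interpolated. The prediction at the last vertex is then $-t$, and the loss is $(t+1)^2$.

For $k=0$, one block with $t=d$ gives ratio $d+1$.

For $1\le k\le d/2$, take $2k$ mutually orthogonal blocks with $t=\lfloor d/(2k)\rfloor$. Give each unused coordinate one example with label zero. An admissible selection of size at most $d+k$ contains at most $k$ complete blocks. Its ratio is at least
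$$\frac{k(t+1)+k(t+1)^2}{2k(t+1)}=1+\frac t2 .\qquad∎$$

*Optimality of Theorem 3.* Take $m=q-d$. Use the examples $(Re_l,0)$ for $l<d$ and $(e_d,z_a)$ for $0\le a\le m$, with $u=\mathbf 1$ and $\Theta_0=\Theta_u=0$. Then $\tau_uL_u\to1$ as $R\to\infty$. An admissible selection of size at most $n$ has at most $n-d+1$ examples on the last line. By (9), its squared error is at least
$$\varphi(n-d+1)=\frac{q-n}{(q-d)(n-d+1)} .$$
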